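# A Short Proof of Finite Convergence for the Bisection-Extreme Point Search Algorithm in the Linear Dependence Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benson's Bisection-Extreme Point Search Algorithm maximizes a linear combination of the criteria of a multiple objective linear program over the efficient set. When the feasible polyhedron is nonempty and compact and a normalization constant $M$ is large enough, it stops after finitely many iterations at an exact global optimum. We give a short proof of this theorem, under its original hypotheses, from textbook linear programming alone. The main observation is that a dual solution of a modified efficiency test supplies, after scaling, the feasible point needed in the algorithm's bilinear subproblem. The proof also bounds the number of bisections and, for integer data, gives an explicit valid choice of $M$.

**Key words.** Efficient set, multiple objective linear programming, duality, bisection, finite convergence.

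## 1. Introduction

Let $A$ be a real $m\times n$ matrix, let $b\in R^m$, and suppose that the polyhedron
$$X=\{x\in R^n \mid Ax\le b,\ x\ge 0\}$$
is nonempty and compact. The rows of a real $k\times n$ matrix $C$, $k\ge2$, are the criteria of a multiple objective linear program in which $Cx$ is to be maximized over $X$.

DEFINITION 1.1. A point $z\in X$ is *efficient* if every $x\in X$ with $Cx\ge Cz$ satisfies $Cx=Cz$.

Write $X_E$ for the set of efficient points and $X_{\rm ex}$ for the set of extreme points of $X$. We are concerned with problem (PD), given by
$$\max\ \langle d,x\rangle,\quad\text{subject to } x\in X_E,$$
where $d^T=w^TC$ for some $w\in R^k$. The supremum of $\langle d,x\rangle$ over $X_E$ is denoted by $\theta$. The entries of $w$ may have any signs, so the minimization of a single criterion over $X_E$ is included. The problem is one of global optimization because $X_E$ need not be convex.

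Optimization over the efficient set goes back to Philip [8]. Later approaches include the penalty method of Dauer and Fosnaugh [4] and the approximate bisection method of Phong and Tuyen [9]; see Yamamoto [11] for a survey. For problem (PD), Benson [3] introduced the Bisection-Extreme Point Search Algorithm. His main result [3, Theorem 3.1] is that it terminates finitely at an exact global optimum.

The proof in [3], which is the only one known to us, takes two theorems from [2]. One says that $\theta$ is attained at an extreme point. The other identifies $\theta$ as the smallest zero of the optimal value $\pi_t$ of a parametric bilinear program. A representation of $\pi_t$ through the difference of two optimal value functions is then taken from the discussion paper [1] and used to establish six properties of $\pi_t$. Two further duality arguments show that the subproblems have finite values and that they yield improved extreme points. Termination is finally obtained by contradiction, in two cases. (Our description of [1] and [2] follows the account in [3].)

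The proof given here assumes none of these results. It has three ingredients:

(a) one weak duality inequality, which shows that a positive value in the bilinear program leads to a better efficient extreme point;

(b) one linear program whose objective is constant on its feasible set, and whose dual gives the converse;

(c) the observation that the algorithm never bisects an interval shorter than a fixed positive length.

The two theorems from [2] follow from (a) and (b) in a few lines each. The value function representation is not needed, nor is any continuity or monotonicity argument.

Ingredient (b) adapts a classical device. Dualizing a linear program that tests efficiency is the standard way to obtain positive supporting weights; see Isermann [7], Ecker and Kouada [5], and Ehrgott [6, Chapter 6]. Our change is to subtract $\langle d,x\rangle$ from the objective of that test, so that its dual constraints become those of Benson's bilinear program, apart from the normalization. The conclusion in (a) is Benson's [3, Theorem 2.4], as is the idea of combining interval halving with the finiteness of $X_{\rm ex}$.

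Section 2 develops (a) and (b). Section 3 recalls the algorithm and proves the convergence theorem. Section 4, which that proof does not use, makes the constants explicit for integer data, and Section 5 concludes.

## 2. Theoretical Background

We use two standard facts [10]. A nonempty compact polyhedron is the convex hull of its finitely many extreme points. A feasible linear program with a finite optimal value has an optimal solution, and so does its dual, with the same value.

Let $e=(1,\dots,1)^T\in R^k$. For $\lambda\ge e$, let $(P_\lambda)$ be the linear program
$$\max\ \langle\lambda,Cy\rangle,\quad\text{subject to } y\in X.$$
Its optimal solutions are efficient, since a dominating point would have a larger objective value. At least one of them is an extreme point. In particular, the finite set $X_E\cap X_{\rm ex}$ is nonempty.

Let $Z$ be the set of triples $(\lambda,u,v)\in R^k\times R^m\times R$ that satisfy
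$$u^TA+vd^T\ge\lambda^TC,\qquad \lambda\ge e,\qquad u\ge0,\qquad v\ge 0, \tag{1}$$
and for $t\in R$ and $x\in R^n$ put
$$F_t(x;\lambda,u,v)=\langle\lambda,Cx\rangle-\langle b,u\rangle-tv .$$
Given $M\ge k$, let $Z_M$ consist of the triples in $Z$ with $\langle e,\lambda\rangle=M$. The algorithm works with the quantities
$$h_t(x)=\sup_{(\lambda,u,v)\in Z_M}F_t(x;\lambda,u,v),\qquad \pi_t=\sup_{x\in X}h_t(x).$$
Thus $\pi_t$ is the value of the problems called $(W_t)$ and $(V_t)$ in [3].

DEFINITION 2.1. A number $M\ge k$ is *admissible* if $\theta$ is the smallest $t$ for which $\pi_t=0$.

Every $M$ allowed in [3, Section 3] is admissible by the way it is chosen there. We shall prove that all sufficiently large $M$ are admissible, and that the algorithm converges for every admissible $M$.

Let $(\lambda,u,v)\in Z$ and $y\in X$. Multiplying the first inequality in (1) by $y\ge0$ and using $u^TAy\le\langle b,u\rangle$ gives $\langle\lambda,Cy\rangle\le\langle b,u\rangle+v\langle d,y\rangle$. Hence, for all $x$ and $t$,
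$$F_t(x;\lambda,u,v)\ \le\ \langle\lambda,C(x-y)\rangle+v\,(\langle d,y\rangle-t). \tag{2}$$
The first result is read off from this inequality.

THEOREM 2.1. *Suppose that $x\in X$, $(\lambda,u,v)\in Z$ and $F_t(x;\lambda,u,v)>0$. Then every optimal solution $y$ of $(P_\lambda)$ is an efficient point with $\langle d,y\rangle>t$.*

*Proof.* Efficiency was noted above. By the optimality of $y$, the first term on the right of (2) is nonpositive. The second term is therefore positive. Since $v\ge0$, this forces $\langle d,y\rangle>t$. ■

The next result provides the converse. It is the only place where the linear dependence of $d$ on the rows of $C$ enters.

THEOREM 2.2. *For each $z\in X_E$ there is a triple $(\lambda,u,1)\in Z$ such that*
$$F_t(z;\lambda,u,1)=\langle d,z\rangle-t\quad\text{for all } t\in R.$$

*Proof.* Consider the linear program
$$\max\ \langle e,Cx\rangle-\langle d,x\rangle,\quad\text{subject to } Ax\le b,\quad -Cx\le -Cz,\quad x\ge0. \tag{3}$$
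Since $z$ is efficient, every feasible $x$ satisfies $Cx=Cz$, and hence also $\langle d,x\rangle=w^TCx=\langle d,z\rangle$. The feasible point $z$ is therefore optimal. By duality, there are $u\ge0$ and $p\ge0$ with
$$u^TA-p^TC\ge e^TC-d^T,\qquad \langle b,u\rangle-\langle p,Cz\rangle=\langle e,Cz\rangle-\langle d,z\rangle .$$
Set $\lambda=e+p$. The inequality says that $(\lambda,u,1)\in Z$, and the equation says that $\langle\lambda,Cz\rangle-\langle b,u\rangle=\langle d,z\rangle$. ■

These two theorems yield the facts that [3] takes from [2], together with the sign of $\pi_t$.

COROLLARY 2.1.

(a) *The value $\theta$ is attained at some $x^*\in X_E\cap X_{\rm ex}$.*

(b) *If $M\ge k$, then $\pi_t\ge0$ for all $t$, and $\pi_t=0$ for all $t\ge\theta$.*

(c) *There is a number $\hat M\ge k$ such that every $M\ge\hat M$ is admissible.*

*Proof.* (a) Let $x^*$ maximize $\langle d,\cdot\rangle$ over the finite set $X_E\cap X_{\rm ex}$, and put $t=\langle d,x^*\rangle$. If some $z\in X_E$ had $\langle d,z\rangle>t$, Theorem 2.2 would give a triple with $F_t(z;\lambda,u,1)>0$. By Theorem 2.1, an optimal extreme point of $(P_\lambda)$ would then contradict the choice of $x^*$.

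(b) Take $\lambda=(M/k)e$, and let $x$ and $u$ be optimal for $(P_\lambda)$ and its dual. Then $(\lambda,u,0)\in Z_M$ and $F_t(x;\lambda,u,0)=0$, so $\pi_t\ge0$. If $\pi_t>0$, then Theorem 2.1 gives $\theta>t$.

(c) Apply Theorem 2.2 to $z=x^*$, and set $\hat M=\langle e,\lambda\rangle\ge k$. For $M\ge\hat M$, let $s=M/\hat M\ge1$. Then $(s\lambda,su,s)\in Z_M$, and
$$\pi_t\ge F_t(x^*;s\lambda,su,s)=s(\theta-t).$$
So $\pi_t>0$ for $t<\theta$, while $\pi_\theta=0$ by (b). ■

By part (b) and Definition 2.1, every admissible $M$ satisfies
$$\pi_t>0\ \text{ for } t<\theta,\qquad \pi_t=0\ \text{ for } t\ge\theta. \tag{4}$$

REMARK 2.1. Inequality (2) also shows that the subproblems of the algorithm have solutions. Suppose that $M\ge k$ and that $t\ge\langle d,y\rangle$ for some $y\in X$. The linear program defining $h_t(x)$ is feasible, by the proof of (b). By (2), its objective is at most $M\max_i\,(C(x-y))_i$. It therefore has an optimal solution for every $x\in R^n$. As a supremum of affine functions, the finite function $h_t$ is convex. Hence $\pi_t$ is the largest of the finitely many values $h_t(x)$, $x\in X_{\rm ex}$.

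## 3. The Bisection-Extreme Point Search Algorithm

The algorithm of [3] maintains an incumbent $x^{\rm INC}$ and an interval $[L,U]$. It improves points of $X_E\cap X_{\rm ex}$ by a *local search*, which moves along an efficient edge of $X$ to an adjacent extreme point with a larger value of $\langle d,\cdot\rangle$ for as long as this is possible. No extreme point can be visited twice. The search therefore ends, at a point of $X_E\cap X_{\rm ex}$ no worse than the one where it began.

We restate the algorithm with the step numbers of [3], omitting only the iteration counter. As there, all subproblems are solved exactly.

**Algorithm (Benson [3])**

*Step 0.* Run the local search from any point of $X_E\cap X_{\rm ex}$, and call the result $x^{\rm INC}$. Put $L=\langle d,x^{\rm INC}\rangle$ and $U=\max_{x\in X}\langle d,x\rangle$, and let $D$ be this initial value of $U-L$. Fix $\rho\in(0,1]$ and set FLAG = OFF.

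*Step 1.* If FLAG = OFF and $U-L>\rho D$, go to Step 3. Otherwise set FLAG = ON.

*Step 2.* If $\pi_L=0$, stop and return $x^{\rm INC}$.

*Step 3.* Put $t=(L+U)/2$. If $\pi_t=0$, go to Step 4. Otherwise choose $\hat x\in X$ with $h_t(\hat x)>0$ and go to Step 5.

*Step 4.* Replace $U$ by $t$. Return to Step 1 if FLAG = OFF, and to Step 3 if FLAG = ON.

*Step 5.* Choose $(\hat\lambda,\hat u,\hat v)\in Z_M$ attaining $h_t(\hat x)$.

*Step 6.* Choose an optimal extreme point of $(P_{\hat\lambda})$ and run the local search from it.

*Step 7.* Let $x^{\rm INC}$ be the resulting point, put $L=\langle d,x^{\rm INC}\rangle$, and return to Step 1.

Let $\delta$ be the smallest positive value of $\theta-\langle d,x\rangle$ for $x\in X_E\cap X_{\rm ex}$. If there is no positive value, put $\delta=+\infty$ and $D/\delta=0$. Since $X_{\rm ex}$ is finite, $\delta>0$. The following is [3, Theorem 3.1], with a bound on the number of bisections added.

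THEOREM 3.1. *Let $M$ be admissible, as every sufficiently large $M$ is. For every $\rho\in(0,1]$, and however the choices in its steps are made, the algorithm stops after finitely many iterations and returns an extreme point of $X$ that is an exact, globally optimal solution of problem (PD). Step 3 is executed at most*
$$1+\log_2\max\{1/\rho,\ D/\delta\} \tag{5}$$
*times.*

*Proof.* We claim that the relations
$$x^{\rm INC}\in X_E\cap X_{\rm ex},\qquad L=\langle d,x^{\rm INC}\rangle\le\theta\le U \tag{6}$$
always hold, and that each update at least halves $U-L$. They hold after Step 0. While they hold, every parameter tested is at least $\langle d,x^{\rm INC}\rangle$, so the steps are well defined by (4) and Remark 2.1. If $\pi_t=0$ in Step 3, then $t\ge\theta$ by (4), and Step 4 preserves (6) and halves $U-L$. If $\pi_t>0$, then $F_t(\hat x;\hat\lambda,\hat u,\hat v)>0$. By Theorem 2.1, Step 6 starts from, and hence ends at, an efficient extreme point of value greater than $t$. So Step 7 preserves (6) and moves $L$ past the midpoint. This proves the claim.

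Now consider the $j$th entry into Step 3, at which $U-L\le2^{1-j}D$. If FLAG = OFF, the entry is from Step 1, so $U-L>\rho D$. If FLAG = ON, the current $L$ has failed the test in Step 2, because Step 4 changes neither $L$ nor FLAG. Then $L<\theta$ by (4), and (6) gives $U-L\ge\theta-L\ge\delta$. Thus either $2^{j-1}<1/\rho$ or $2^{j-1}\le D/\delta$, which proves the bound (5).

Every loop of the algorithm passes through Step 3, so the algorithm stops. It can do so only in Step 2, with $\pi_L=0$. Then $L\ge\theta$ by (4), and $x^{\rm INC}$ is optimal by (6). ■

## 4. Implementation Issues

To run the algorithm one must know an admissible $M$, and no value is specified in [3]. In Corollary 2.1(c), $\hat M$ comes from the dual solution of a single linear program. The usual estimates by Cramer's rule [10] therefore apply to it.

COROLLARY 4.1. *Suppose in addition that $A$, $b$, $C$ and $d$ have integer entries. Let $G$ be the matrix formed by stacking $A$, $C$ and $d^T$, and let $\Delta\ge1$ bound the absolute values of all its subdeterminants. Then every*
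$$M\ge k+k(k+1)\Delta$$
*is admissible. For any admissible $M$, Step 3 is executed at most $1+\log_2\max\{1/\rho,\ D\Delta^2\}$ times.*

*Proof.* With surplus variables $r\in R^n$, the dual of (3) has the constraints
$$A^Tu-C^Tp-r=C^Te-d,\qquad u,p,r\ge0 .$$
For $z=x^*$, choose a basic optimal solution. Its basis matrix has a nonzero integer determinant. The right-hand side is a signed sum of $k+1$ columns of $G^T$. Hence the numerator in Cramer's rule for a basic variable $p_i$ is a sum of $k+1$ determinants. Expanding along the surplus columns shows that each is zero or, up to sign, a subdeterminant of $G$. It follows that $p_i\le(k+1)\Delta$ for all $i$. In Corollary 2.1(c) we may therefore take
$$\hat M=\langle e,e+p\rangle\le k+k(k+1)\Delta .$$

Again by Cramer's rule, the coordinates of an extreme point of $X$ are rational with a common denominator at most $\Delta$. Distinct values of $\langle d,\cdot\rangle$ on $X_{\rm ex}$ thus differ by at least $\Delta^{-2}$. By Corollary 2.1(a), $\delta\ge\Delta^{-2}$, and (5) gives the stated bound. ■

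Each failed test in Step 2 is followed by Step 3, so the number of termination tests exceeds the number of bisections by at most one. These estimates count subproblems. They do not bound the work spent in maximizing $h_t$ or in the local search.

## 5. Concluding Remarks

The finite, exact convergence of Benson's algorithm rests on inequality (2) and on the dual of the linear program (3). The former turns a positive value of the bilinear program into an efficient extreme point above the level $t$. The latter turns an efficient point above that level into a positive value, once $M$ is large enough. The proof uses nothing about the local search except that it ends at an efficient extreme point no worse than its starting point. Theorem 3.1 therefore remains true if that search is omitted or replaced by any other finite procedure with this property.
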